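\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathcal P}}
\def\G{{\mathcal G}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\X{{\mathcal X}}
\def\U{{\mathcal U}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Stability of acceptance and rejection consistency]{Stability of acceptance and rejection consistency for law invariant risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A convex law invariant risk measure on $L^\infty$ which satisfies one half of the tower property up to an additive error $\epsilon$ is shown to lie within $\epsilon$ of a convex law invariant risk measure which satisfies that half exactly. Equivalently, a divergence which is superadditive or subadditive up to $\epsilon$ lies within $\epsilon$ of one which is exactly so. The constant is optimal. We also show that the errors in time consistency, in shift-convexity of the acceptance set, and in the chain rule inequality coincide. For $\epsilon=0$ this is a theorem of Lacker, freed of the hypothesis that the divergence is simplified. If the error is controlled only for positions of oscillation at most $M$, the approximation holds up to oscillation $M$ for rejection consistency and $M/3$ for acceptance consistency, and the fraction $1/3$ cannot be raised above $1/2$. When both halves hold up to $\epsilon$, the risk measure is within $\epsilon$ of an entropic one up to oscillation $M/2$.
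\end{abstract}

\maketitle

\section{Introduction}

This paper studies law invariant risk measures which are time consistent in only one direction, and only up to an error. We work on a nonatomic standard Borel probability space $(\Omega,\F,P)$ and adopt the conventions of Lacker \cite{lacker}. Thus a \emph{risk measure} is a \emph{convex} map $\rho:L^\infty\to\R$ which is
\begin{enumerate}
\item monotone: $\rho(X)\le\rho(Y)$ when $X\le Y$;
\item cash additive: $\rho(X+c)=\rho(X)+c$ for $c\in\R$;
\item normalized: $\rho(0)=0$.
\end{enumerate}
It is \emph{law invariant} if $\rho(X)=\tilde\rho(P\circ X^{-1})$ for a function $\tilde\rho$ of compactly supported laws. As in Weber \cite{weber}, one then sets $\rho(X|\G):=\tilde\rho(P(X\in\cdot\,|\,\G))$ for a $\sigma$-field $\G\subset\F$. The risk measure is \emph{acceptance consistent} if $\rho(X)\le\rho(\rho(X|\G))$ for all $X$ and $\G$, and \emph{rejection consistent} if the opposite inequality always holds.

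These properties are dual to the two halves of the chain rule. For probability measures $\mu,\nu$ on a Polish space and bounded measurable $f$, put
\[
\rho_\mu(f):=\tilde\rho(\mu\circ f^{-1}),\qquad \alpha(\nu|\mu):=\sup_f\Big(\int f\,d\nu-\rho_\mu(f)\Big).
\]
One calls $\alpha$ the \emph{divergence} induced by $\rho$. For measures $\bar\mu=\mu(dx)K^\mu_x(dy)$ and $\bar\nu=\nu(dx)K^\nu_x(dy)$ on a product of two Polish spaces, write
\begin{equation}\label{eq:beta}
\beta(\bar\nu|\bar\mu):=\alpha(\nu|\mu)+\int\nu(dx)\,\alpha(K^\nu_x|K^\mu_x).
\end{equation}
The divergence is \emph{superadditive} if $\alpha\ge\beta$ and \emph{subadditive} if $\alpha\le\beta$. The main result of \cite{lacker}, Theorem 3.5 there, says that acceptance consistency is equivalent to superadditivity, to superadditivity for product measures $\bar\mu$, and to a property of the set of acceptable laws called shift-convexity. A parallel statement holds for rejection consistency. The equivalences involving $\alpha$ are proven when $\alpha$ is \emph{simplified}, meaning that on $[0,1]$ the supremum defining it can be restricted to continuous $f$, and the general case is left open. The hypothesis already fails for $\rho=\esssup$, as one sees by taking $\mu$ to be Lebesgue measure and $\nu=\delta_0$.

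Our purpose is to replace this theorem by a quantitative one, which applies to every law invariant risk measure. For $M\in(0,\infty]$, let $\X_M$ be the set of $X\in L^\infty$ whose \emph{oscillation} $\esssup X-\essinf X$ is at most $M$. Define the \emph{defects}
\[
\Delta^+_M(\rho):=\sup_{X\in\X_M,\,\G}\big[\rho(X)-\rho(\rho(X|\G))\big],\qquad
\Delta^-_M(\rho):=\sup_{X\in\X_M,\,\G}\big[\rho(\rho(X|\G))-\rho(X)\big].
\]
We first show that each defect equals the corresponding error in shift-convexity and in the chain rule inequality. For finite $M$, the latter is measured after regularizing $\alpha$ and $\beta$ in total variation. The divergence need not be simplified.

The central question is whether a small defect can arise in any other way than by perturbing a consistent risk measure. Define
\[
d^\pm_M(\rho):=\inf_{\rho'}\sup_{X\in\X_M}|\rho(X)-\rho'(X)|,
\]
where $\rho'$ runs through the law invariant risk measures which are acceptance consistent (for $+$) or rejection consistent (for $-$) on all of $L^\infty$. We prove that
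\begin{equation}\label{eq:intro}
d^+_{M/3}\le\Delta^+_M\le 3d^+_M,\qquad\qquad d^-_M\le\Delta^-_M\le3d^-_M .
\end{equation}
In each pair the second inequality is elementary, and the content lies in the first. Its constant $1$ is optimal. For $M=\infty$ it says that a divergence which is superadditive or subadditive up to $\epsilon$ is within $\epsilon$ of a divergence which has the same property exactly. For finite $M$ the asymmetry in \eqref{eq:intro} is real: for each $\theta>1/2$ we construct $\rho$ with $\Delta^+_M(\rho)=0$ and $d^+_{\theta M}(\rho)>0$. We do not determine the best fraction between $1/3$ and $1/2$.

There are two obstacles to \eqref{eq:intro}. Iterating an approximate tower inequality costs one error per period, whereas $\rho'$ must be consistent over any number of periods. Moreover, $\rho'$ must be convex. For rejection consistency we charge a fee in each period and take a supremum of iterated risk measures. The mirror image of this construction is an infimum, which gives no control of convexity. For acceptance consistency we therefore build convex loss functions, by convexifying the value function of a gambling problem.

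According to Kupper and Schachermayer \cite{ks}, the law invariant risk measures with both consistency properties are the \emph{entropic} ones,
\[
e_\eta(X):=\eta^{-1}\log\E[e^{\eta X}]\quad(0<\eta<\infty),\qquad e_0(X):=\E X,\qquad e_\infty(X):=\esssup X.
\]
This gives the characterization of relative entropy in \cite[Corollary 3.6]{lacker}. Beiglb\"ock, Pesenti and Sylvestre \cite[Theorem 2.15]{bps} recently proved a two-period version without convexity or Fatou assumptions. As a complement to \eqref{eq:intro}, we show that the two defects separately bound the two deviations from an entropic risk measure: $e_\eta-\Delta^+_M\le\rho\le e_\eta+\Delta^-_M$ on $\X_{M/2}$ for some $\eta$.

The exact duality between one-sided consistency and penalty functions is surveyed by Acciaio and Penner \cite{ap}. In decision theory, one-sided consistency corresponds to the axiom of negative certainty independence. Cerreia-Vioglio, Dillenberger and Ortoleva \cite{cdo} show that continuous monotone preferences over lotteries on a compact interval satisfy it exactly when they are represented by an envelope of certainty equivalents, and our acceptance consistent approximation takes its form from their representation. Stability questions of the present kind go back to Hyers \cite{hyers}. Chambers and Echenique \cite{ce} treat them for several axioms of decision theory. Their results on lotteries concern two-sided axioms with errors in the probabilities, and have constants growing with the number of prizes. Iancu, Petrik and Subramanian \cite{ips} study multiplicative approximation by time consistent risk measures on a fixed scenario tree. None of these works contains a one-sided estimate such as \eqref{eq:intro}.

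Section \ref{se:prelim} collects the facts we need about risk measures and divergences. Section \ref{se:main} states and proves the main result, Theorem \ref{th:main}. Section \ref{se:twosided}, which does not depend on Section \ref{se:main}, treats the two defects together. The examples of Section \ref{se:examples} establish the optimality claims, and the appendix proves a lemma on measurability and conjugates.

\section{Risk measures and divergences}\label{se:prelim}

For a Polish space $E$, let $\P(E)$ be the set of Borel probability measures with the weak topology, and $B(E)$ the set of bounded Borel functions. A random variable is \emph{simple} if it takes finitely many values. Every risk measure is $1$-Lipschitz in the supremum norm. Rounding down shows that simple variables are dense in $\X_M$. Note also that $\rho(X|\G)$ lies between $\essinf X$ and $\esssup X$. We use the following known results.

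\begin{theorem}\label{th:known}{\ }
\begin{enumerate}
\item \cite[Theorem 2.1]{jst} A law invariant risk measure has the Fatou property: $\rho(X)\le\liminf_n\rho(X_n)$ if $X_n\to X$ boundedly and a.s.
\item \cite[Corollary 4.65]{fs} If $\rho$ is a law invariant risk measure and $\E(X-k)^+\le\E(Y-k)^+$ for all $k\in\R$, then $\rho(X)\le\rho(Y)$. In particular, $\E X\le\rho(\E[X|\G])\le\rho(X)$.
\item \cite[Theorem 4.33]{fs} If $R$ is a risk measure on $L^\infty(E,\mu)$ with the Fatou property, then $R(f)=\sup_{\nu\in\P(E)}(\int f\,d\nu-\gamma(\nu))$, where $\gamma(\nu):=\sup_{f\in B(E)}(\int f\,d\nu-R(f))$ is its minimal penalty function.
\end{enumerate}
\end{theorem}

In (3), $\gamma(\nu)=\infty$ unless $\nu\ll\mu$. By (1), a law invariant $\rho$ is continuous along bounded increasing sequences. By (1) and Skorohod's representation, $\tilde\rho$ is lower semicontinuous, hence Borel, on $\P(J)$ for each compact interval $J$. We also use the minimax theorem \cite{fan}: $\max_A\inf_B\Phi=\inf_B\max_A\Phi$ if $A$ is compact and convex, $B$ is convex, and $\Phi:A\times B\to\R$ is concave and continuous in its first argument and convex in its second.

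Fix a law invariant risk measure $\rho$. If the laws $m_1,\dots,m_n$ are supported in one compact interval of length at most $M$, and $(p_i)$ is a probability vector, then
\begin{equation}\label{eq:mixture}
-\Delta^-_M\le\tilde\rho\Big(\sum_ip_im_i\Big)-\tilde\rho\Big(\sum_ip_i\delta_{\tilde\rho(m_i)}\Big)\le\Delta^+_M .
\end{equation}
Finite mixtures in fact determine the defects.

\begin{lemma}\label{le:finite}
The suprema defining $\Delta^\pm_M(\rho)$ may be restricted to simple $X$ and finite $\G$.
\end{lemma}
\begin{proof}
By uniform approximation and translation, assume that $X$ takes values $x_1,\dots,x_k$ in $[0,l]$, with $l\le M$ finite. Fix $t\in(0,1)$. For $m,m'\in\P([0,l])$ we claim that
\begin{equation}\label{eq:domination}
m'\ge(1-t)m\quad\Longrightarrow\quad\tilde\rho(m')\ge\tilde\rho(m)-tl.
\end{equation}
Indeed, let $Z$ have law $m$ and let $A$ be an independent event of probability $1-t$. Then $m'$ stochastically dominates the law of $Z1_A$, and $\rho(Z1_A)\ge\rho((1-t)Z)\ge\rho(Z)-tl$ by Theorem \ref{th:known}(2).

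Partition $[0,1]$ into $\{0\}$ and the intervals $((1-t)^{j+1},(1-t)^j]$, $j\ge0$. Recording the cell of $P(X=x_i|\G)$ for each $i$ gives a countable partition $A_1,A_2,\dots$ of $\Omega$, which generates a $\sigma$-field $\mathcal H\subset\G$. Since $P(X=x_i|\mathcal H)$ lies in the same cell as $P(X=x_i|\G)$, \eqref{eq:domination} yields $|\rho(X|\mathcal H)-\rho(X|\G)|\le tl$. As $t$ is arbitrary, it suffices to treat $\mathcal H$.

Put $B_n=A_1\cup\dots\cup A_n$ and $\G_n=\sigma(A_1,\dots,A_n)$. Then $X1_{B_n}\in\X_M$ increases to $X$, and $\rho(X1_{B_n}|\G_n)=\rho(X|\mathcal H)1_{B_n}$ increases to $\rho(X|\mathcal H)$. The values of $\rho$ converge along both sequences.
\end{proof}

\subsection{Penalty functions}

Bounding the oscillation of positions is dual to regularizing the penalty. With $\|\nu-\lambda\|:=\sup_A|\nu(A)-\lambda(A)|$, define for $\gamma:\P(E)\to[0,\infty]$
\[
\gamma_M(\nu):=\inf_{\lambda\in\P(E)}\big(\gamma(\lambda)+M\|\nu-\lambda\|\big)\quad(M<\infty),\qquad\gamma_\infty:=\gamma.
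\]
We write $\alpha_M(\cdot|\mu)$ and $\beta_M(\cdot|\bar\mu)$ for this operation applied in the first argument.

\begin{lemma}\label{le:order}
Let $R,R'$ be risk measures on $L^\infty(E,\mu)$ with the Fatou property and minimal penalty functions $\gamma,\gamma'$. Then $R(f)\le R'(f)+\epsilon$ for all $f$ of oscillation at most $M$ if and only if $\gamma'_M\le\gamma_M+\epsilon$.
\end{lemma}
\begin{proof}
For $M=\infty$ this follows from Theorem \ref{th:known}(3). For finite $M$, we have $M\|\nu-\lambda\|=\max_{0\le f\le M}\int f\,d(\nu-\lambda)$. Apply the minimax theorem to the weak$^*$ compact set $\{0\le f\le M\}\subset L^\infty(\mu+\nu)$ and the convex set $\{\gamma<\infty\}$ to get
\[
\gamma_M(\nu)=\sup_{0\le f\le M}\Big(\int f\,d\nu-R(f)\Big).
\]
Since $\gamma_M\le\gamma$, it follows that $R(f)=\sup_\nu(\int f\,d\nu-\gamma_M(\nu))$ for $0\le f\le M$. These two formulas, and the same ones for $R'$, give the two implications.
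\end{proof}

The next lemma is proven in \cite{lacker} for simplified divergences. The general case is in the appendix.

\begin{lemma}\label{le:iterated}
The divergence of any law invariant risk measure is jointly Borel measurable, so that \eqref{eq:beta} is well defined. For $\bar\mu=\mu(dx)K^\mu_x(dy)\in\P(E\times F)$, the formula
\[
R_{\bar\mu}(f):=\rho_\mu\big(x\mapsto\rho_{K^\mu_x}(f(x,\cdot))\big)
\]
defines a risk measure on $L^\infty(E\times F,\bar\mu)$ with the Fatou property, whose minimal penalty function is $\beta(\cdot|\bar\mu)$.
\end{lemma}

\section{Approximate consistency and superadditivity}\label{se:main}

\subsection{Shift-convexity and the main theorem}

The \emph{measure acceptance set} of $\rho$ is $\A:=\{m:\tilde\rho(m)\le0\}$, and $\A^c$ denotes its complement among compactly supported laws. The following reduces to the shift-convexity of \cite{lacker} when $c=0$ and $M=\infty$.

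\begin{definition}
A set $\mathcal B$ of compactly supported laws is \emph{$(c,M)$-shift-convex} if it has the following property. Let $\mu\in\mathcal B$, let $x\mapsto K_x$ be a measurable map from $\R$ to $\mathcal B\cap\P(J)$ for some compact interval $J$, and let $(S,Y)$ have law $\mu(dx)K_x(dy)$. If $S+Y\in\X_M$, then the law of $S+Y-c$ belongs to $\mathcal B$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\rho$ be a law invariant risk measure with divergence $\alpha$ and measure acceptance set $\A$. For $M\in(0,\infty]$ and $\epsilon\in[0,\infty)$, the following are equivalent:
\begin{enumerate}
\item $\Delta^+_M(\rho)\le\epsilon$.
\item $\A$ is $(\epsilon,M)$-shift-convex.
\item $\beta_M(\bar\nu|\bar\mu)\le\alpha_M(\bar\nu|\bar\mu)+\epsilon$ for all Polish spaces $E,F$ and all $\bar\mu,\bar\nu\in\P(E\times F)$.
\item The inequality in (3) holds when $E$ and $F$ are finite and $\bar\mu$ is a product measure.
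\end{enumerate}
These conditions imply, with $L=M/3$:
\begin{enumerate}
\item[(5)] There is an acceptance consistent law invariant risk measure $\rho'$ with $|\rho-\rho'|\le\epsilon$ on $\X_L$. Its divergence $\alpha'$ is superadditive and satisfies $\alpha_L-\epsilon\le\alpha'_L\le\alpha_L+\epsilon$.
\end{enumerate}
Likewise, $\Delta^-_M(\rho)\le\epsilon$ is equivalent to $(-\epsilon,M)$-shift-convexity of $\A^c$, and to each of (3) and (4) with $\alpha_M$ and $\beta_M$ interchanged. In that case (5) holds with $L=M$, with $\rho'$ rejection consistent and $\alpha'$ subadditive.
\end{theorem}

\begin{corollary}\label{co:distance}
The inequalities \eqref{eq:intro} hold for every law invariant risk measure and every $M\in(0,\infty]$.
\end{corollary}
\begin{proof}
The first inequality of each pair is (5). If $|\rho-\rho'|\le d$ on $\X_M$, then $|\rho(\rho(X|\G))-\rho'(\rho'(X|\G))|\le2d$ for $X\in\X_M$, which gives the second.
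\end{proof}

We construct the two approximations first, and then prove the theorem.

\subsection{The acceptance consistent approximation}\label{se:acceptance}

For $0<L<\infty$, let $\U_L$ be the set of convex nondecreasing functions $w:\R\to\R$ such that
\begin{equation}\label{eq:U}
\E w(Y)\le w(\rho(Y)+\epsilon)\quad\text{for all }Y\in\X_L.
\end{equation}
This set contains the identity and is invariant under translations of the argument. The main step is to show that it is large enough to recover $\rho$ up to $\epsilon$. The function $V$ below is a value function of the kind used by Dubins and Savage \cite{ds}. It satisfies an inequality like \eqref{eq:U}, but it need not be convex.

\begin{lemma}\label{le:key}
Suppose $\Delta^+_{3L}(\rho)\le\epsilon$. If $X\in\X_L$ and $c<\rho(X)-\epsilon$, then $\E w(X)>w(c)$ for some $w\in\U_L$.
\end{lemma}
\begin{proof}
After a translation, $0\le X\le L$. If $c<0$ the identity will do, so assume $c\in[0,L]$. Put $J=[-L,2L]$.

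\emph{Step 1: separation.} Let $\mathcal C$ be the closed convex hull of $\{m\in\P(J):\tilde\rho(m)\le c\}$. By \eqref{eq:mixture} and lower semicontinuity, $\tilde\rho\le c+\epsilon<\rho(X)$ on $\mathcal C$. By Theorem \ref{th:known}(2), for each $m\in\mathcal C$ the function
\[
\Phi(k,m):=\E(X-k)^+-\int(x-k)^+\,m(dx)
\]
is positive for some $k$. We may take $k\in J$, since $\Phi(\cdot,m)$ is constant on either side of $J$. As $\mathcal C$ is compact and $\Phi$ is continuous, $\inf_{m\in\mathcal C}\max_{k\in J}\Phi(k,m)>0$. The minimax theorem provides $\pi\in\P(J)$ such that the convex nondecreasing function $\ell(x):=\int(x-k)^+\pi(dk)$ satisfies
\begin{equation}\label{eq:separation}
\sup_{m\in\mathcal C}\int\ell\,dm<\E\ell(X).
\end{equation}

\emph{Step 2: the value function.} For $x\ge-L$, set
\[
V(x):=\sup\Big\{\int\ell\,dm:\ m\in\P(J),\ \tilde\rho(m)\le x\Big\}.
\]
Then $V$ is bounded and nondecreasing, $V\ge\ell$ on $J$, and $V(c)<\E\ell(X)$ by \eqref{eq:separation}. Moreover,
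\begin{equation}\label{eq:V}
\E V(Z)\le V(\rho(Z)+\epsilon)\quad\text{for simple $Z$ with values in }J.
\end{equation}
To see this, let $Z$ equal $z_i$ with probability $p_i$, and take any $m_i\in\P(J)$ with $\tilde\rho(m_i)\le z_i$. By \eqref{eq:mixture}, $\tilde\rho(\sum_ip_im_i)\le\rho(Z)+\epsilon$. Hence $\sum_ip_i\int\ell\,dm_i\le V(\rho(Z)+\epsilon)$, and we optimize over each $m_i$.

\emph{Step 3: convexification.} Let $v$ be the largest convex minorant of $V$ on $J$. Then $v\ge\ell$. Also $v\ge V(-L)\ge v(-L)$, so $v$ is nondecreasing. Let $w$ agree with $v$ on $[0,L]$, and extend it affinely to the left and right with slopes $v'(0+)$ and $v'(L-)$. Then $w$ is convex, nondecreasing and Lipschitz on $\R$, and $w\le v\le V$ on $J$. In particular,
\[
w(c)\le V(c)<\E\ell(X)\le\E w(X).
\]

Let $S\subset[0,L]$ be the closed set of points with no neighborhood on which $w$ is affine. We claim that
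\begin{equation}\label{eq:contact}
w(z)\ge V(z-)\quad\text{for }z\in S.
\end{equation}
Otherwise, choose $b$ with $v(z)<b<V(z-)$. Since $v$ is continuous at $z$ and $V$ is monotone, $v<b<V$ on a small closed interval centered at $z$. Replacing $v$ by its chord on this interval gives a convex minorant of $V$ which is at least $v$. By maximality $v$ is affine near $z$. Then so is $w$, contrary to $z\in S$.

\emph{Step 4: $w$ belongs to $\U_L$.} By cash additivity and uniform approximation, it suffices to fix a simple $Y\in\X_L$ with $\rho(Y)=-\epsilon$ and to show that
\[
h(x):=\E w(x+Y)-w(x)\le0\quad\text{for all }x\in\R.
\]
This is clear if $Y\le0$. Otherwise $\min Y\le0<\max Y$, so $-L<Y\le L$. For $z\in S$ and small $\delta>0$, the variable $z-\delta+Y$ takes values in $J$. Thus \eqref{eq:V} and \eqref{eq:contact} give
\[
\E w(z-\delta+Y)\le\E V(z-\delta+Y)\le V(z-\delta)\le w(z).
\]
Letting $\delta\downarrow0$, we find $h\le0$ on $S$.

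The function $h$ is continuous and bounded, because $w$ is Lipschitz. On each component of $\R\setminus S$ it is convex, because $w$ is affine there. A bounded convex function on a closed bounded interval or a closed half-line is maximal at a finite endpoint. Hence $h\le0$ everywhere if $S\neq\emptyset$. If $S=\emptyset$, then $w$ is affine with some slope $s\ge0$, and $h=s\,\E Y\le s\rho(Y)\le0$.
\end{proof}

\begin{proposition}\label{pr:acceptance}
If $\Delta^+_M(\rho)\le\epsilon$, there is an acceptance consistent law invariant risk measure $\rho'$ with $|\rho-\rho'|\le\epsilon$ on $\X_{M/3}$.
\end{proposition}
\begin{proof}
For finite $L\le M/3$ and $X\in L^\infty$, define
\[
\rho^L(X):=\min\{c\in\R:\ \E w(X)\le w(c)\text{ for all }w\in\U_L\}.
\]
The set on the right is a closed half-line which contains $\esssup X$ and is bounded below by $\E X$. So $\rho^L$ is well defined and normalized, and it is clearly monotone and law invariant. It is cash additive by translation invariance of $\U_L$. It is convex because the set $\{\rho^L\le0\}=\bigcap_{w\in\U_L}\{X:\E w(X)\le w(0)\}$ is convex. On $\X_L$ we have $\rho^L\le\rho+\epsilon$ by \eqref{eq:U}, and $\rho^L\ge\rho-\epsilon$ by Lemma \ref{le:key}. For finite $\G$ and $w\in\U_L$,
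\[
\E w(X)=\E\big[\E[w(X)|\G]\big]\le\E w(\rho^L(X|\G))\le w\big(\rho^L(\rho^L(X|\G))\big).
\]
Thus $\rho^L(X)\le\rho^L(\rho^L(X|\G))$, and $\rho^L$ is acceptance consistent by Lemma \ref{le:finite}.

If $M<\infty$, take $\rho'=\rho^{M/3}$. If $M=\infty$, note that $\U_L$ and $\rho^L$ decrease as $L\uparrow\infty$. The limit $\rho'$ is a law invariant risk measure within $\epsilon$ of $\rho$. For finite $\G$, the convergence $\rho^L(X|\G)\to\rho'(X|\G)$ is uniform, so the consistency inequality passes to the limit. Lemma \ref{le:finite} applies again.
\end{proof}

\subsection{The rejection consistent approximation}

For law invariant risk measures $\phi$ and $\psi$, define
\[
(\phi*\psi)(X):=\sup_{\G\text{ finite}}\phi(\psi(X|\G)).
\]
Its values on $\X_M$ depend only on the values of $\phi$ and $\psi$ on $\X_M$, and they increase with those values.

\begin{lemma}\label{le:star}
The operation $*$ is an associative operation on law invariant risk measures. It satisfies $\phi*\psi\ge\psi$ and $\phi*e_0=\phi$.
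\end{lemma}
\begin{proof}
As a supremum of risk measures, $\phi*\psi$ is a risk measure. By continuity, the remaining assertions need only be checked on simple $X$. Let $m$ be the law of $X$. Since $P$ is nonatomic, each finite decomposition of $m$ into a mixture is realized by a finite partition of $\Omega$. Therefore
\[
(\phi*\psi)(X)=\sup\Big\{\tilde\phi\Big(\sum_ip_i\delta_{\tilde\psi(m_i)}\Big):\ m=\sum_ip_im_i\Big\},
\]
which shows law invariance. The trivial $\sigma$-field gives $\phi*\psi\ge\psi$. Theorem \ref{th:known}(2) and the choice $\G=\sigma(X)$ give $\phi*e_0=\phi$.

By monotonicity and continuity of $\phi$, the number $(\phi*(\psi*\chi))(X)$ is the supremum of
\[
\tilde\phi\Big(\sum_jq_j\delta_{\tilde\psi(\lambda_j)}\Big),\qquad\lambda_j=\sum_ir_{ji}\delta_{\tilde\chi(m_{ji})},
\]
over two-stage decompositions $m=\sum_jq_j\sum_ir_{ji}m_{ji}$. For $(\phi*\psi)*\chi$, one instead decomposes $m=\sum_ip_im_i$, puts $v_i=\tilde\chi(m_i)$, and decomposes $\lambda:=\sum_ip_i\delta_{v_i}$ as $\sum_jq_j\lambda_j$. A two-stage decomposition is of this kind, with the pairs $(j,i)$ as indices. Conversely, a decomposition of this kind gives a two-stage one with the same $\lambda_j$, by setting $m_{ji}=m_i$ and $r_{ji}=p_i\lambda_j(\{v_i\})/\lambda(\{v_i\})$. This proves associativity.
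\end{proof}

\begin{proposition}\label{pr:rejection}
If $\Delta^-_M(\rho)\le\epsilon$, there is a rejection consistent law invariant risk measure $\rho'$ with $|\rho-\rho'|\le\epsilon$ on $\X_M$.
\end{proposition}
\begin{proof}
The functional $\tau:=\max(e_0,\rho-\epsilon)$ is a law invariant risk measure. Its powers $\tau^{*n}$ increase to a law invariant risk measure $\rho'\ge\rho-\epsilon$. For finite $\G$,
\[
\tau^{*n}(\tau^{*n}(X|\G))\le\tau^{*2n}(X)\le\rho'(X).
\]
Letting $n\to\infty$ and using Lemma \ref{le:finite}, we see that $\rho'$ is rejection consistent.

Now work on $\X_M$, where $\rho*\rho\le\rho+\epsilon$ by hypothesis. Put $\hat\rho:=e_0*\rho$, so that $\tau\le\rho\le\hat\rho\le\rho*\rho\le\rho+\epsilon$. Lemma \ref{le:star} gives
\[
\tau*\hat\rho=(\tau*e_0)*\rho=\tau*\rho=\max(\hat\rho,\ \rho*\rho-\epsilon)=\hat\rho.
\]
By induction, $\tau^{*n}\le\hat\rho$ for all $n$. Hence $\rho'\le\rho+\epsilon$ on $\X_M$.
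\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
We treat the acceptance and rejection cases together.

($1\Rightarrow2$) For $(S,Y)$ as in the definition of shift-convexity, $\rho(S+Y|\sigma(S))=S+\tilde\rho(K_S)$. In the acceptance case this is at most $S$, so $\rho(S+Y)\le\rho(S)+\epsilon\le\epsilon$. In the rejection case it is at least $S$, so $\rho(S+Y)\ge\rho(S)-\epsilon>-\epsilon$.

($2\Rightarrow1$) By Lemma \ref{le:finite}, let $X\in\X_M$ be simple and $\G$ finite. Put $Z=\rho(X|\G)$. Given $\delta>0$, choose a $\G$-measurable $Z'$ with $\|Z'-Z\|_\infty<\delta$ which takes distinct values on distinct atoms of $\G$. In the acceptance case, set
\[
S=Z'-\rho(Z)-\delta,\qquad Y=X-Z'-\delta.
\]
The law of $S$ and the finitely many conditional laws of $Y$ given $S$ belong to $\A$. Thus (2) gives $\rho(X)-\rho(Z)-2\delta\le\epsilon$. In the rejection case, replace $-\delta$ by $+\delta$ in both $S$ and $Y$. The laws then belong to $\A^c$, and $\rho(X)-\rho(Z)+2\delta>-\epsilon$. Let $\delta\downarrow0$.

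($1\Rightarrow3$) Let $(T,U)$ have law $\bar\mu$, and let $f\in B(E\times F)$. With $X=f(T,U)$, we have $\rho_{\bar\mu}(f)=\rho(X)$ and $R_{\bar\mu}(f)=\rho(\rho(X|\sigma(T)))$. Apply Lemmas \ref{le:order} and \ref{le:iterated}.

($3\Rightarrow4\Rightarrow1$) The first implication is trivial. For the second, let $X\in\X_M$ take values in a finite set $D$, and let $\G$ have atoms $A_1,\dots,A_n$. Take $E=\{1,\dots,n\}$ with $\mu_1(\{i\})=P(A_i)$. Take $F=D^n$, with $\mu_2$ the product of the laws $P(X\in\cdot\,|A_i)$. For $\bar\mu=\mu_1\times\mu_2$ and $f(i,y)=y_i$, we have $\rho_{\bar\mu}(f)=\rho(X)$ and $R_{\bar\mu}(f)=\rho(\rho(X|\G))$. Lemmas \ref{le:order}, \ref{le:iterated} and \ref{le:finite} give (1).

($1\Rightarrow5$) Take $\rho'$ from Proposition \ref{pr:acceptance} or \ref{pr:rejection}. The implication ($1\Rightarrow3$) for $\rho'$, with $\epsilon=0$ and $M=\infty$, shows that $\alpha'$ is superadditive or subadditive, respectively. The bounds on $\alpha'_L$ follow from Lemma \ref{le:order} applied to $\rho_\mu$ and $\rho'_\mu$. \hfill\qedsymbol

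\section{Two-sided consistency}\label{se:twosided}

The two approximations in Theorem \ref{th:main} need not coincide. A separate argument produces a single one. It uses the classical calibration of a utility function by two-point lotteries, but requires no continuity of that function.

\begin{theorem}\label{th:entropic}
Let $\rho$ be a law invariant risk measure, and let $M\in(0,\infty]$ be such that $\Delta^\pm:=\Delta^\pm_M(\rho)$ are finite. Then there is $\eta\in[0,\infty]$ with
\[
e_\eta(X)-\Delta^+\le\rho(X)\le e_\eta(X)+\Delta^-\quad\text{for all }X\in\X_{M/2}.
\]
\end{theorem}

For $M=\infty$, Lemma \ref{le:order} turns this into $\alpha^\eta-\Delta^-\le\alpha\le\alpha^\eta+\Delta^+$, where $\alpha^\eta$ is the divergence of $e_\eta$. If $0<\eta<\infty$, then $\alpha^\eta$ is the relative entropy $H$ divided by $\eta$.

\begin{proof}
The map $\eta\mapsto e_\eta(X)$ is continuous on $[0,\infty]$. So the set of $\eta$ for which the left inequality holds on $\X_{M/2}$ is closed, and it contains $0$. The corresponding set for the right inequality is closed and contains $\infty$. By connectedness, it suffices to show that every $\eta\in(0,\infty)$ lies in one of them.

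Suppose not. Then there are independent simple $X,Y\in\X_{M/2}$ and $\delta>0$ with
\[
e_\eta(X)=e_\eta(Y)=0,\qquad\rho(X)>\Delta^-+\delta,\qquad\rho(Y)<-\Delta^+-\delta.
\]
Neither variable is constant, so their extreme values satisfy $x_0<0<x_1$ and $y_0<0<y_1$. We may take $\delta<\min_i\min(|x_i|,|y_i|)$. Put $a=x_0+y_0$ and $b=x_1+y_1$, so that $b-a\le M$.

The function $\psi(p):=\tilde\rho((1-p)\delta_a+p\delta_b)$ is nondecreasing on $[0,1]$, from $a$ to $b$. Set $u(x):=\inf\{p:\psi(p)\ge x\}$ for $a\le x<b$, and $u(b):=1$. Then $u$ is nondecreasing and $u(a)=0$. Moreover, $p>u(x)$ implies $\psi(p)\ge x$, and $p<u(x)$ implies $\psi(p)\le x$.

Let $Z$ be simple with values in $[a,b]$, and let $x\in[a,b]$. For $r>0$, the variable $T=\min(1,u(Z)+r)$ satisfies $\psi(T)\ge Z$. By \eqref{eq:mixture}, $\psi(\E T)\ge\rho(Z)-\Delta^-$. Letting $r\downarrow0$, we see that $x<\rho(Z)-\Delta^-$ implies $u(x)\le\E u(Z)$. In the same way, $T=\max(0,u(Z)-r)$ shows that $x>\rho(Z)+\Delta^+$ implies $u(x)\ge\E u(Z)$. Hence
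\begin{align}
u(z)\le u(z+\delta)&\le\E u(z+X),\quad z\in[y_0,y_1],\label{eq:sub}\\
u(z)\ge u(z-\delta)&\ge\E u(z+Y),\quad z\in[x_0,x_1].\label{eq:super}
\end{align}

Put $g(t)=(e^{\eta t}-1)^+$ and $G_X(z)=\E g(X-z)-g(-z)$. Since $\E e^{\eta X}=1$, Jensen's inequality shows that $G_X$ is positive on $(x_0,x_1)$ and zero elsewhere. Define $G_Y$ likewise. Then
\[
\int_{y_0}^{y_1}G_Y(z)\big(\E u(z+X)-u(z)\big)\,dz=\int_{x_0}^{x_1}G_X(z)\big(\E u(z+Y)-u(z)\big)\,dz,
\]
because a change of variables turns each side into
\[
\int_a^bu(z)\,\E\big[g(X+Y-z)-g(X-z)-g(Y-z)+g(-z)\big]\,dz.
\]
The left side is nonnegative and the right side nonpositive. So \eqref{eq:sub} and \eqref{eq:super} are equalities for almost every $z$. By monotonicity, $u$ is constant on $(y_0,y_1)$, and both $u$ and $\E u(\cdot+Y)$ are constant on $(x_0,x_1)$. The last function is a positive combination of nondecreasing functions, so each of these is constant there too. Thus $u$ is constant on each of the overlapping intervals $(a,x_1+y_0)$, $(y_0,y_1)$ and $(x_0+y_1,b)$, and it equals some $p$ on $(a,b)$.

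Now \eqref{eq:sub} at $z=y_0$ reads $p\le p\,P(X>x_0)$, so $p=0$. But \eqref{eq:super} at $z=x_1$ gives $p\ge P(Y=y_1)>0$, a contradiction.
\end{proof}

\section{Examples}\label{se:examples}

Replacing $\rho$ by $\lambda\rho(\cdot/\lambda)$ multiplies oscillation bounds, defects and distances by $\lambda$. An example for one finite $M$ therefore gives one for every finite $M$.

\subsection{Perturbed entropic risk measures}

\begin{proposition}\label{pr:constant}
Let $C<1$, $\theta\in(0,1]$ and $M\in(0,\infty]$. For each sign, the inequality $d^\pm_{\theta M}\le C\Delta^\pm_M$ fails for some law invariant risk measure.
\end{proposition}
\begin{proof}
Fix $\epsilon>0$ and let $\rho^+=\max(e_0,e_1-\epsilon)$. The tower property of $e_0$ and $e_1$ gives
\[
\rho^+(\rho^+(X|\G))\ge\max(e_0(X),e_1(X)-2\epsilon)\ge\rho^+(X)-\epsilon,
\]
so $\Delta^+_\infty(\rho^+)\le\epsilon$. Choose $l<\infty$ and $X\in\X_l$ with $\rho^+(X)=e_1(X)-\epsilon$, and let $S_n$ be the sum of $n$ independent copies of $X$. If $\rho'$ is acceptance consistent, then $\rho'(S_n)\le n\rho'(X)$. If also $|\rho'-\rho^+|\le d$ on $\X_{nl}$, then
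\[
ne_1(X)-\epsilon-d\le n(e_1(X)-\epsilon+d).
\]
Hence $d^+_{nl}(\rho^+)\ge\epsilon(n-1)/(n+1)$.

Next, $(H-\epsilon)^+$ is convex and lower semicontinuous in its first argument, vanishes on the diagonal, is infinite without absolute continuity, and satisfies the data processing inequality. By \cite[Theorem 2.7 and Definition 2.8]{lacker}, these properties make it the divergence of a law invariant risk measure $\rho^-$. The chain rule for $H$ gives $\alpha\le\beta+\epsilon$, so $\Delta^-_\infty(\rho^-)\le\epsilon$ by Theorem \ref{th:main}. We have $e_1\le\rho^-\le e_1+\epsilon$. The upper bound is attained at any $X\in\X_l$ for which the measure with density proportional to $e^X$ has relative entropy at least $\epsilon$. A rejection consistent $\rho'$ satisfies $\rho'(S_n)\ge n\rho'(X)$, and as before $d^-_{nl}(\rho^-)\ge\epsilon(n-1)/(n+1)$. Take $n$ large, and rescale if $M<\infty$.
\end{proof}

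The same examples show that both bounds of Theorem \ref{th:entropic} are attained when $M=\infty$. Indeed, $\rho^\pm$ have finite defects, and $e_1$ is the only entropic risk measure at a bounded distance from them.

\subsection{A perturbed expectile}

We now show that some loss of range is unavoidable for acceptance consistency, whatever constant is allowed in front of the defect.

\begin{proposition}\label{pr:range}
For every $\theta>1/2$ and $M<\infty$, there is a law invariant risk measure with $\Delta^+_M(\rho)=0$ and $d^+_{\theta M}(\rho)>0$.
\end{proposition}
\begin{proof}
For $a\ge2$, put $b=a+3/2$, $M=a+b$ and $L=b+2\le M$. Since $L/M\to1/2$ as $a\to\infty$, it suffices to find $\rho$ with $\Delta^+_M(\rho)=0<d^+_L(\rho)$. Define
\[
\kappa=3-\frac3{2b},\qquad\ell(x)=\kappa x^+-x^-,\qquad u(x)=2x+x^++3(x-1)^+.
\]
Let $C(X)=u^{-1}(\E u(X))$, and let $\xi$ be the expectile given by $\E\ell(X-\xi(X))=0$. Then $\xi$ is a law invariant risk measure. It is acceptance consistent (cf.\ \cite{bbp}): with $Z=\xi(X|\G)$, subadditivity of $\ell$ gives $\E\ell(X-\xi(Z))\le\E\ell(X-Z)+\E\ell(Z-\xi(Z))=0$.

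\emph{Step 1: a comparison.} We claim that
\begin{equation}\label{eq:window}
C(X)\le\xi(X)\quad\text{whenever }-a\le X\le b.
\end{equation}
For $y\in(-a,b)$, let $A(y)$ and $B(y)$ be the slopes of the chords of $u$ over $[y,b]$ and $[-a,y]$. Both are nondecreasing in $y$. We have
\[
A(0)=6-3/b,\quad B(0)=2,\qquad A(1)=6,\quad B(1)=2+1/(a+1),
\]
so $A=\kappa B$ at $0$ and at $1$. On $[0,1]$, the function $A(y)=3+3(b-1)/(b-y)$ is convex and $B(y)=3-a/(y+a)$ is concave. Also, $B$ is constant for $y\le0$ and $A$ is constant for $y\ge1$. Hence $A\le\kappa B$ throughout. By convexity, $u(x)-u(y)\le B(y)\ell(x-y)$ for $x\in[-a,b]$. For nonconstant $X$, take $y=\xi(X)$ and integrate to get \eqref{eq:window}.

\emph{Step 2: the risk measure.} On the convex set $\X_M$, define
\[
\rho(X):=\max\Big\{\xi(X),\ \sup_{t:\,X+t\le b}\big(C(X+t)-t\big)\Big\}.
\]
This functional is law invariant, cash additive and normalized. If $X+t\le0$, then $C(X+t)-t=\E X$. So the supremum can be restricted to $\esssup X+t\in[0,b]$. It is therefore attained, and $\rho$ is continuous.

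For each $X\in\X_M$ there is a risk measure $\phi$ with $\phi(X)=\rho(X)$ and $\phi\le\rho$ near $X$ in $\X_M$. If $\rho(X)=\xi(X)$, take $\phi=\xi$. Otherwise $\rho(X)=C(X+t)-t$ for some $t$, and \eqref{eq:window} forces $\esssup X+t<b$. Put $y=C(X+t)$, and let $\phi$ be the shortfall risk measure defined by $\E u(Z-\phi(Z)+y)=u(y)$. Then $\phi(X)=y-t=\rho(X)$. For $Z$ near $X$, the number $t'=y-\phi(Z)$ satisfies $Z+t'\le b$, so $\rho(Z)\ge C(Z+t')-t'=\phi(Z)$.

A continuous function on an interval which is locally supported by a convex function at every point is convex. Thus $\rho$ is convex along each segment of $\X_M$. If $X\le X'$ in $\X_M$, its initial slope along the segment from $X$ to $X'$ is at least that of $\phi$, hence nonnegative. So $\rho$ is monotone. Extend it to $L^\infty$ by $\rho(X):=\rho(X\vee(\esssup X-M))$. The inner map is convex, monotone and commutes with adding constants, so the extension is a law invariant risk measure.

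Let $X\in\X_M$, let $\G$ be finite, and put $Z=\rho(X|\G)$. Then $\xi(X)\le\xi(\xi(X|\G))\le\rho(Z)$. If $X+t\le b$, then $\E[u(X+t)|\G]\le u(Z+t)$ and $Z+t\le b$, so $C(X+t)-t\le C(Z+t)-t\le\rho(Z)$. By Lemma \ref{le:finite}, $\Delta^+_M(\rho)=0$.

\emph{Step 3: three positions.} Let $Y$ take the values $-1$ and $b+1$, with $\E\ell(Y)=0$. Then
\[
\E u(Y)=\Big(6-\frac3{b+1}\Big)\E Y^+-2\E Y^->2\E\ell(Y)=0.
\]
The constraint $Y+t\le b$ means $t\le-1$. On this range $\E u(Y+t)-u(t)$ is nondecreasing, and it is nonpositive at $t=-1$ by \eqref{eq:window}. Hence $\rho(Y)=0$.

Let $X$ be independent of $Y$ and take the values $-a-1$, $0$ and $2$, with $P(X=0)=r$ and $\E u(X)=u(1)$. When $r=0$, the last condition gives
\[
6\,\E(X-1)^+=\Big(2+\frac1{a+2}\Big)\E(X-1)^-<\frac6\kappa\,\E(X-1)^-.
\]
So $\E\ell(X-1)<0$, and this persists for small $r>0$. For such $r$ we have $\xi(X)<1$. Since $X-1\le1$ and $2\kappa\ge3$, we also have $\E u(X-1)\le2\E\ell(X-1)<0$. Thus the bounded function $t\mapsto\E u(X+t)-u(1+t)$ is nonpositive at $-1$ and $0$. It is convex on each of the three complementary intervals, so it is nonpositive everywhere. Hence $\rho(X)\le1$.

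Put $W=X+Y1_{\{X=0\}}$, so that $\E u(W)=u(1)+r\,\E u(Y)>u(1)$. Obtain $X'$ from $W$ by replacing it on $\{W\ge2\}$ by its average over that event. For small $r>0$ we have $X'\le5/2\le b$, and $X,Y,X'$ all belong to $\X_L$. Since $u$ is affine on $[1,\infty)$, we get $\rho(X')\ge C(X')=C(W)>1$.

Finally, let $\rho'$ be an acceptance consistent law invariant risk measure with $|\rho-\rho'|\le d$ on $\X_L$. As $X'$ is a conditional expectation of $W$,
\[
\rho(X')-d\le\rho'(X')\le\rho'(W)\le\rho'\big(X+\rho'(Y)1_{\{X=0\}}\big)\le1+2d.
\]
Therefore $d^+_L(\rho)\ge(\rho(X')-1)/3>0$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{le:iterated}}

\textbf{Measurability.} Let $F$ be Polish, and choose increasing finite $\sigma$-fields $\mathcal B_n$ which generate its Borel sets. Enumerate as $f_1=0,f_2,\dots$ the rational-valued functions which are measurable with respect to some $\mathcal B_n$. For $\mu,\nu\in\P(F)$ we claim that
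\begin{equation}\label{eq:countable}
\alpha(\nu|\mu)=\sup_i\Big(\int f_i\,d\nu-\rho_\mu(f_i)\Big)\quad\text{if }\nu\ll\mu.
\end{equation}
Indeed, for $f\in B(F)$, the conditional expectations $g_n=\E^\mu[f|\mathcal B_n]$ converge boundedly to $f$, $\mu$-a.s.\ and hence $\nu$-a.s. They satisfy $\rho_\mu(g_n)\le\rho_\mu(f)$ by Theorem \ref{th:known}(2), and each is a uniform limit of functions $f_i$.

The right side of \eqref{eq:countable} is Borel in $(\nu,\mu)$. So is the relation $\nu\ll\mu$: it holds exactly when for each integer $j\ge1$ there is an integer $k\ge1$ such that every $A\in\bigcup_n\mathcal B_n$ with $\mu(A)<1/k$ has $\nu(A)\le1/j$. Off this relation $\alpha=\infty$. Hence $\alpha$ is Borel.

\textbf{The penalty function.} The map $x\mapsto\rho_{K^\mu_x}(f(x,\cdot))$ is Borel because $\tilde\rho$ is. The functional $R_{\bar\mu}$ inherits the axioms of a risk measure from its two layers. For the Fatou property, use Theorem \ref{th:known}(1) in the inner layer, and monotonicity and continuity along increasing sequences in the outer layer. Let $\gamma$ be its minimal penalty function. For $f\in B(E\times F)$,
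\[
\int f\,d\bar\nu\le\int\nu(dx)\big[\rho_{K^\mu_x}(f(x,\cdot))+\alpha(K^\nu_x|K^\mu_x)\big]\le R_{\bar\mu}(f)+\beta(\bar\nu|\bar\mu),
\]
so $\gamma\le\beta(\cdot|\bar\mu)$.

For the converse we may assume $\bar\nu\ll\bar\mu$, as otherwise $\gamma(\bar\nu)=\infty$. Then $K^\nu_x\ll K^\mu_x$ for $\nu$-a.e.\ $x$. Put $a_i(x)=\int f_i\,dK^\nu_x-\rho_{K^\mu_x}(f_i)$. Fix $n$, and let $i(x)$ be the first index $i\le n$ which maximizes $a_i(x)$. For $g\in B(E)$, the function
\[
f(x,y):=g(x)+f_{i(x)}(y)-\rho_{K^\mu_x}(f_{i(x)})
\]
is bounded and Borel, and $R_{\bar\mu}(f)=\rho_\mu(g)$. Therefore
\[
\gamma(\bar\nu)\ge\int g\,d\nu-\rho_\mu(g)+\int\max_{i\le n}a_i\,d\nu.
\]
Take the supremum over $g$ and let $n\to\infty$. Since $a_1=0$, monotone convergence and \eqref{eq:countable} give $\gamma(\bar\nu)\ge\beta(\bar\nu|\bar\mu)$. \hfill\qedsymbol

\end{document}
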